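# Emergent Scrooge ensembles from sparsely randomized measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring all but one small cell of a many-body system leaves that cell in a random pure state. With conservation laws, its distribution is expected to approach a generalized Scrooge ensemble. We show that, for cells of dimension at least three, the distribution is determined by its mean and by the basis dependence of the Shannon entropy of the measurement record. From this we derive the Scrooge law when a sparse set of cells is measured in randomized bases, which may be entangled within a cell. First, for every Hamiltonian with nondegenerate gaps and every initial state of large effective dimension, the projected ensemble at a typical time is close to the generalized Scrooge ensemble of the time-averaged state. This holds for most choices of the bases and on most of the randomized cells, whose number need not grow with the system. Second, after averaging over cell positions and over a randomization of arbitrarily low density, deep thermalization follows from ordinary thermalization together with a thermal outcome entropy per site. When imposed for all cell sizes and randomizations, the two properties are equivalent. Third, we verify this criterion for charge-conserving Haar brickwork circuits started from uniform product states, in any dimension and for any order of the large-size and late-time limits.

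---

*Introduction.* The projected ensemble is the distribution of pure states left on a subsystem when its complement is measured [1]. Ho and Choi proved that for the self-dual kicked Ising chain this distribution becomes exactly uniform [2], a phenomenon now called deep thermalization. They asked what replaces the uniform distribution when energy or charge is conserved, and suggested that eigenstate thermalization should have a similar refinement.

The expected answer is the Scrooge ensemble [3,4], or a mixture of such ensembles when the outcomes carry information about the conserved quantities [5]. Its general derivations need a source of randomness that is accurate to high order. Goldstein et al. use a Haar-random basis of the whole bath [4]. Mark et al. use no-resonance conditions of all orders to compute moments of unnormalized states [5]. Mok et al. extend that approach to normalized states [6]. They also obtain the $k$-th moment when the global state is drawn from a Scrooge $2k$-design, or when the whole bath is rotated by a unitary $2k$-design.

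For charge-conserving circuits, the limiting ensembles were identified through random-state models, replica calculations and numerics [7]. Other rigorous results concern dual-unitary circuits at infinite temperature [8], and an arithmetic criterion for averaged ensembles in a common local basis [9]. A recent review lists as open the question of when ordinary thermalization implies deep thermalization [10].

Here we obtain all moments at once from a single function, the Shannon entropy of the measurement outcomes. Its response to a change of basis on one cell encodes the projected ensemble of that cell. This response can be controlled by crude information, namely a bound on two copies of the state or the leading extensive term of the entropy.

The price is that some cells of the bath must be measured in randomized bases. These cells are no larger than the subsystem, and a bounded number or an arbitrarily small density of them suffices. A general theorem cannot dispense with them, as an example below shows.

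*Projected ensembles and Scrooge ensembles.* All Hilbert spaces are finite dimensional. A *cell* is a subsystem of dimension $d\ge3$, such as a qutrit or a block of at least two qubits. An ensemble $\mu$ is a probability measure on its pure states. We compare ensembles through

$$\Delta^{(k)}(\mu,\mu')=\frac12\Big\|\int(|\psi\rangle\langle\psi|)^{\otimes k}\,d(\mu-\mu')\Big\|_1 .$$

For a density matrix $\rho$, let $g$ be a centered complex Gaussian vector with covariance $\rho$. The Scrooge ensemble $\mathrm{Scr}(\rho)$ is the law of $g/\|g\|$ after reweighting by $\|g\|^2$. It has mean $\rho$. It is a point mass for pure $\rho$, and the Haar ensemble for $\rho=\mathbb I/d$.

Now let $\rho$ be a state of the whole system, and measure the complement of a cell $A$ in an orthonormal basis. Outcome $y$ has probability $p_\rho(y)$ and leaves the state $\rho_{A|y}$. Define

$$\mathcal E_A(\rho)=\sum_y p_\rho(y)\,\mathrm{Scr}(\rho_{A|y}).\tag{1}$$

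For a pure state $\Psi$ this is the projected ensemble. For a mixed equilibrium state $\sigma$ it is the *generalized Scrooge ensemble* of Ref. [5]. Deep thermalization to $\sigma$ means $\mathcal E_A(\Psi)\approx\mathcal E_A(\sigma)$.

We write $\Psi$ also for $|\Psi\rangle\langle\Psi|$. Logarithms are natural, and $C$ denotes constants that depend only on $d$ and $k$.

*Setting and results.* We begin with a finite system. Choose any $M\ge2$ disjoint cells of dimension $d$, and give them independent Haar-random measurement bases $b=(b_1,\dots,b_M)$. Measure the remainder in any fixed basis. Write $\mathcal E_i$ for the ensemble (1) of cell $i$. It does not depend on $b_i$.

Decompose an initial state into energy eigenspaces, so that $|\Psi(t)\rangle=\sum_Ee^{-\mathrm iEt}|\psi_E\rangle$. Its time average is the diagonal ensemble $\sigma=\sum_E|\psi_E\rangle\langle\psi_E|$. The gaps are *nondegenerate* if $E_1+E_2=E_3+E_4$ holds only when $(E_3,E_4)$ is a reordering of $(E_1,E_2)$. For Floquet dynamics, energies are read modulo $2\pi$.

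**Theorem 1.** *For any Hamiltonian or Floquet unitary with nondegenerate gaps, any pure initial state and any $k$,*

$$\frac1M\sum_{i=1}^M\mathbb E_{t,b}\,\Delta^{(k)}\big(\mathcal E_i(\Psi(t)),\mathcal E_i(\sigma)\big)\le C\Big[M^{-1/4}+(\operatorname{tr}\sigma^2)^{1/4}\Big],\tag{2}$$

*where $\mathbb E_t$ is the infinite-time average.*

Nondegenerate gaps and small $\operatorname{tr}\sigma^2$ are the hypotheses under which ordinary observables are known to equilibrate [11]. They therefore also give equilibration of the projected ensemble, at any energy density. All averages in (2) stand outside the distance, so the bound applies to a single typical time, basis choice and cell. If the setup is symmetric under translations that permute the cells transitively, it applies to every cell.

Without randomization the conclusion fails. Take a Hamiltonian that is diagonal in the computational basis with rationally independent levels, start from $|+\rangle^{\otimes N}$, and measure in that basis. Then $\mathcal E_A(\sigma)$ is the Haar ensemble, yet every projected state has components of equal modulus.

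We next turn to the thermodynamic limit, where no spectral assumption is needed. Tile a $D$-dimensional torus with $n$ identical cubic cells. Fix any basis $\beta_0$ of a cell, and a sequence of bases $\beta_1,\beta_2,\dots$ dense in $U(d)$. Given rates $\theta_j\ge0$ with $\sum_{j\ge1}\theta_j\le1$, each cell independently uses $\beta_j$ with probability $\theta_j$, and $\beta_0$ otherwise.

The rates are themselves drawn independently and uniformly from a *box* $\mathcal B=\prod_{j\ge1}I_j$. The $I_j\subset[0,1]$ are closed intervals of positive length with $\sum_j\max I_j\le1$. For example, $I_j=[0,\eta2^{-j}]$ disturbs each cell with probability at most $\eta$, where $\eta>0$ is arbitrary.

Let $\mathcal E^{\mathcal B}(\rho)$ be the ensemble (1) averaged over cells, rates and bases. Let $\bar\rho$ be the one-cell marginal averaged over cells. For translation-invariant states the cell averages have no effect.

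Finally, let $S_\rho(b)=-\sum_zp_\rho(z)\log p_\rho(z)$ be the entropy of the outcomes when the *entire* system is measured in the bases $b$. Its density at rates $\theta$ is $s_\rho(\theta)=\mathbb E_bS_\rho(b)/n$.

**Theorem 2.** *Take any sequences of pure states $\Psi$ and states $\sigma$ on growing tori, and consider the following properties.*

*(E) $\|\bar\Psi-\bar\sigma\|_1\to0$, and $s_\Psi(\theta)-s_\sigma(\theta)\to0$ for every $\theta\in\mathcal B$.*

*(D) $\Delta^{(k)}\big(\mathcal E^{\mathcal B}(\Psi),\mathcal E^{\mathcal B}(\sigma)\big)\to0$ for every $k$.*

*Then (E) implies (D). Conversely, suppose that each positive integer eventually divides the side length. If (D) holds for all cell sizes, all choices of the $\beta_j$ and all boxes, then so does (E).*

When $\sigma$ is a Gibbs state, deep thermalization in this averaged sense adds just one ingredient to ordinary thermalization: the outcome entropy must be thermal to leading order in the volume.

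We can verify this for local dynamics with a conserved charge. Consider $N=L^D$ qubits on a torus of even side $L$. One period of a brickwork circuit has $2D$ layers of nearest-neighbor gates. Each layer is a perfect matching, and together the layers cover every bond. All gates are independent and Haar-random among number-conserving two-qubit unitaries.

**Theorem 3.** *Let $\Psi$ be the output of $t$ periods on $(\sqrt{1-\nu}\,|0\rangle+\sqrt\nu\,|1\rangle)^{\otimes N}$, with $0<\nu<1$. Let $\tau=\mathrm{diag}(1-\nu,\nu)$. Fix cells of $N_A\ge2$ qubits, bases $\beta_j$ and a box $\mathcal B$. If $L,t\to\infty$ in any manner, then for every $k$*

$$\Delta^{(k)}\big(\mathcal E^{\mathcal B}(\Psi),\mathrm{Scr}(\tau^{\otimes N_A})\big)\to0$$

*in probability over the circuit.*

The proofs have three steps. We identify the dependence of $S_\rho$ on one basis with an integral transform of the ensemble (1). We then invert this transform. Lastly, we show that $S_\sigma-S_\Psi$ barely responds to the basis of a typical cell.

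Put $\phi(x)=-x\log x$. For an ensemble $\mu$ and a basis $\beta\in U(d)$ with columns $v_a$, define

$$u_\mu(\beta)=\int\sum_{a=1}^d\phi\big(|\langle v_a|\psi\rangle|^2\big)\,d\mu(\psi).$$

For the Gaussian vector defining $\mathrm{Scr}(\rho)$, the variable $|\langle v_a|g\rangle|^2$ has the law of $\langle v_a|\rho|v_a\rangle\,\xi$, where $\xi$ is exponential with mean one. Hence

$$u_{\mathrm{Scr}(\rho)}(\beta)=\sum_a\phi\big(\langle v_a|\rho|v_a\rangle\big)+\mathbb E\phi(\xi)-\mathbb E\phi(\|g\|^2).$$

The last two terms do not depend on $\beta$, as Jozsa, Robb and Wootters found [3]. The chain rule for Shannon entropy now gives, for every pure or mixed $\rho$,

$$S_\rho(b)=u_{\mathcal E_i(\rho)}(b_i)+(\text{a term independent of }b_i).\tag{3}$$

Lemma 1 of the supplement inverts the transform. For $d\ge3$,

$$\Delta^{(k)}(\mu,\mu')\le C\Big[\Delta^{(1)}(\mu,\mu')+\min_{c\in\mathbb R}\int_{U(d)}|u_\mu-u_{\mu'}-c|\,d\beta\Big].\tag{4}$$

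In particular, the basis independence found in Ref. [3] characterizes the Scrooge ensemble.

To prove that (E) implies (D), we differentiate the entropy density. This device is borrowed from area theorems in coding theory and perturbation arguments for spin glasses [12]. Since the cells choose their bases independently,

$$\frac{\partial s_\rho}{\partial\theta_j}=\frac1n\sum_i\mathbb E_b\big[S_\rho|_{b_i=\beta_j}-S_\rho|_{b_i=\beta_0}\big].$$

Insert (3) and average over the box:

$$u_{\mathcal E^{\mathcal B}(\rho)}(\beta_j)-u_{\mathcal E^{\mathcal B}(\rho)}(\beta_0)=\frac{\mathbb E_\theta\big[s_\rho|_{\theta_j=\max I_j}-s_\rho|_{\theta_j=\min I_j}\big]}{|I_j|}.\tag{5}$$

Let $\mu,\mu'$ be weak limits of $\mathcal E^{\mathcal B}(\Psi),\mathcal E^{\mathcal B}(\sigma)$ along a common subsequence. By (E), (5) and dominated convergence, $u_\mu-u_{\mu'}$ takes the same value at every $\beta_j$. It is continuous, hence constant. The means of $\mu$ and $\mu'$ agree by (E), so all their moments agree by (4). Compactness of the space of ensembles gives (D). ∎

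The converse and Theorem 3 are proved in the supplement.

*Response of the entropy to a single basis.* Theorem 1 needs a stronger estimate, because its distance is taken before averaging over bases. In the setting with $M$ random bases, let $\Psi$ be any random pure state that is independent of $b$ and has mean $\sigma$. Put

$$\ell(z)=\log\frac{p_\Psi(z)}{p_\sigma(z)},\qquad\Lambda^2=\mathbb E_{\Psi,b}\sum_zp_\Psi(z)\,\ell(z)^2,$$

with $\ell=0$ where $p_\Psi=0$.

**Theorem 4.** *(a) Without further assumptions,*

$$\frac1M\sum_i\mathbb E_b\,\Delta^{(k)}\big(\mathbb E_\Psi\mathcal E_i(\Psi),\mathcal E_i(\sigma)\big)\le C\Lambda M^{-1/4}.$$

*(b) If $\mathbb E|\operatorname{tr}(\Psi-\sigma)O|^2\le\delta\|O\|^2$ for all Hermitian $O$, with $0<\delta\le1$, then*

$$\frac1M\sum_i\mathbb E_{\Psi,b}\,\Delta^{(k)}\big(\mathcal E_i(\Psi),\mathcal E_i(\sigma)\big)\le C\big[\Lambda M^{-1/4}+\delta^{1/4}\big].$$

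*If $\sigma$ is maximally mixed, the hypothesis of (b) is needed only for one-cell observables.*

Two copies of the state suffice to bound $\Lambda$. Indeed, $x^2\le e^x+e^{-x}-2$ gives

$$\Lambda^2\le\mathbb E\sum_z\frac{p_\Psi(z)^2}{p_\sigma(z)}-1.\tag{6}$$

To prove Theorem 1, let $\Psi$ have the long-time distribution of $\Psi(t)$. For any vector $z$, nondegenerate gaps give

$$\mathbb E_t|\langle z|\Psi(t)\rangle|^4=2\langle z|\sigma|z\rangle^2-\sum_E|\langle z|\psi_E\rangle|^4,$$

so $\Lambda\le1$. As in Ref. [11], they also give

$$\mathbb E_t|\operatorname{tr}(\Psi(t)-\sigma)O|^2=\sum_{E\ne E'}|\langle\psi_E|O|\psi_{E'}\rangle|^2\le\operatorname{tr}(\sigma O\sigma O)\le\|O\|^2\operatorname{tr}\sigma^2 .$$

Theorem 4(b) now yields (2). ∎

Part (a) also covers finite time windows. If $\Psi$ is uniform on any $T$ states, then $\ell\le\log T$. Using $x^2\le e^{-x}$ for $x\le0$, we get $\Lambda\le1+\log T$. For arbitrary dynamics, the projected ensemble averaged over $T$ times is therefore close to the generalized Scrooge ensemble of the averaged state, on most of the $M$ cells, once $M\gg(1+\log T)^4$.

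*Kicked Ising models.* Two consequences bear directly on Ref. [2]. The first is a finite-time law that does not need dual-unitarity.

**Corollary 1.** *Partition the tori into regions $K$ made of cells. Suppose that the entanglement entropies satisfy $\sum_KS_{\rm vN}(\Psi_K)=o(n)$. Then (D) holds for every box, with $\sigma=\bigotimes_K\Psi_K$.*

*Proof.* The one-cell marginals agree. The difference $S_\sigma(b)-S_\Psi(b)$ is the relative entropy of $p_\Psi$ to the product of its marginals. By data processing, it lies between $0$ and $\sum_KS_{\rm vN}(\Psi_K)$. Thus (E) holds. ∎

For $t$ kicks on a product state and cubes $K$ of side $r$, the sum is $O(nt/r)$. Corollary 1 thus applies for $r/t\to\infty$, at all couplings and in any dimension. It says that, in the averaged ensemble, the measurements outside a cube turn the state conditioned on the outcomes inside into its Scrooge ensemble. This has content when that conditional state is mixed. It is an averaged relative of a hypothesis proposed for shallow random circuits [13], and does not prove that hypothesis.

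The second consequence concerns eigenstates of the open self-dual chain. With $\mathsf H$ the Hadamard gate, its Floquet unitary is

$$U=\mathsf H^{\otimes N}\,e^{-\mathrm i\sum_xg_xZ_x}\prod_{x=1}^{N-1}\mathrm{CZ}_{x,x+1}.$$

**Corollary 2.** *For every $N$ there are fields $g_x\in\{0,\pi/4\}$ with the following property. Randomize $M$ equal cells of at least two qubits, and measure the other qubits in the computational basis. For $\Psi$ uniform in an orthonormal eigenbasis of $U$,*

$$\frac1M\sum_i\mathbb E_{\Psi,b}\,\Delta^{(k)}\big(\mathcal E_i(\Psi),\mathrm{Haar}\big)\le CM^{-1/4}.$$

Typical individual eigenstates of this local model are therefore deeply thermal. The fields are inhomogeneous and lie at Clifford points, so this is a special example and says nothing about generic chains.

*Discussion.* Equation (3) explains why Scrooge ensembles appear in such different systems. If a pure state reproduces the outcome entropy of a mixed state as the local bases vary, its projected ensemble must reproduce the corresponding transform $u$. Given the mean, the generalized Scrooge ensemble is the only distribution that does so.

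Three limitations remain. Theorem 1 concerns the diagonal ensemble, and we have not verified (E) with a Gibbs state for a quench under a chaotic time-independent Hamiltonian. Theorems 2 and 3 average over cells and bases before taking the distance. Finally, our constants are not uniform in $d$ and $k$.

It would be interesting to know when chaotic dynamics can itself supply the few random bases that we insert by hand. It would also be useful to test (E) numerically, since it involves only extensive participation entropies.

---

## Supplemental material

Section I proves Theorem 4. Section II proves the converse in Theorem 2. Sections III and IV prove Theorem 3 and Corollary 2. Section V contains the three lemmas.

### I. Proof of Theorem 4

For Hermitian $X$ on cell $i$, a dot denotes the derivative along $b_i\mapsto e^{-\mathrm isX}b_i$ at $s=0$. Put $|\nabla_iF|=\max_{\|X\|\le1}\dot F$. For a real function $f$ of the outcomes, let $\hat f$ be the corresponding operator, diagonal in the measured basis. Direct differentiation and Cauchy–Schwarz give

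$$\sum_z\dot p_\rho f=\operatorname{tr}(\mathrm i[X,\rho]\hat f),\qquad|\operatorname{tr}(\mathrm i[X,\rho]\hat f)|\le2\sqrt{\operatorname{tr}\rho X^2}\sqrt{\operatorname{tr}\rho\hat f^2}.\tag{S1}$$

In particular $|\dot p_\rho|\le2\|X\|\sqrt{p_\rho}$. Hence $S_\rho$ is continuously differentiable, with $\dot S_\rho=-\sum_{p_\rho>0}\dot p_\rho\log p_\rho$. Equations (3) and (4), with the $L^1$ Poincaré inequality on $U(d)$, imply

$$\Delta^{(k)}\big(\mathcal E_i(\Psi),\mathcal E_i(\sigma)\big)\le C\big[\|\Psi_i-\sigma_i\|_1+\mathbb E_{b_i}|\nabla_i(S_\sigma-S_\Psi)|\big].\tag{S2}$$

Let $L_i(z)=-\log p_\sigma(z_i|z_{\ne i})$, set to zero where $p_\sigma(z)=0$. Almost surely $\Psi$ lies in the support of $\sigma$. Changing $b_i$ does not alter the distribution of the other outcomes $z_{\ne i}$. Therefore

$$\dot S_\sigma-\dot S_\Psi=\sum_z\dot p_\Psi\,\ell-\operatorname{tr}\big(\mathrm i[X,\Psi-\sigma]\hat L_i\big).\tag{S3}$$

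Apply Lemma 2 to each $\Psi$ with $f=\ell$, and use Jensen's inequality. The first term of (S3), maximized over $X$ and averaged over $i,b,\Psi$, is then at most $C\Lambda M^{-1/4}$.

For (a), note that $u_\mu$ is linear in $\mu$. Thus (S2) also holds with $\mathcal E_i(\Psi)$, $\Psi_i$ and $S_\Psi$ replaced by their averages over $\Psi$. The difference of marginals and the second term of (S3) both average to zero, which proves (a).

For (b), it remains to bound these two quantities without cancellation. Expanding in a fixed Hermitian basis of the cell gives $\mathbb E\|\Psi_i-\sigma_i\|_1\le C\sqrt\delta$. For the second term of (S3), it likewise suffices to take $X$ in that basis.

Since $x\log^4x$ is bounded on $[0,1]$, we have $\operatorname{tr}\sigma\hat L_i^4\le C$. Split $L_i$ into its parts with $L_i\le R$ and $L_i>R$. The first part is independent of $\Psi$ and has norm at most $R$, so it contributes at most $CR\sqrt\delta$ in expected absolute value. By (S1) and $\mathbb E\Psi=\sigma$, the second contributes at most

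$$C\big(\operatorname{tr}\sigma\hat L_i^4/R^2\big)^{1/2}\le C/R .$$

Choosing $R=\delta^{-1/4}$ proves (b). If $\sigma$ is maximally mixed, $L_i$ is constant and the second term of (S3) vanishes. Only one-cell observables are then needed. ∎

### II. The converse in Theorem 2

The case $k=1$ of (D) gives the condition on marginals. Put $F=s_\Psi-s_\sigma$. By (3), changing one basis changes $S_\rho$ by at most $\log d$. Coupling the basis choices gives

$$|F(\theta)-F(\theta')|\le2\log d\;\|\theta-\theta'\|_1.\tag{S4}$$

We first show that $F$ is asymptotically constant. Let $\theta,\theta'$ be finitely supported, have sums below one, and differ only in coordinate $j$. Let $I_j$ be the interval between $\theta_j$ and $\theta_j'$. For $i\ne j$ put $I_i=[\theta_i,\theta_i+\epsilon2^{-i}]$, with $\epsilon$ small.

By (D) and the Stone–Weierstrass theorem, the left sides of (5) for $\Psi$ and $\sigma$ differ by $o(1)$. With (S4), this gives $\limsup|F(\theta)-F(\theta')|\le4\epsilon\log d$. Let $\epsilon\to0$, change one coordinate at a time, and use (S4) again. We obtain $F(\theta)-F(0)\to0$ for all $\theta$.

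We now show that the constant is zero. The entropy of a pure state in a Haar-random basis has mean $\frac12+\dots+\frac1d>\log d-\frac12$ [3]. Since the $\beta_j$ are dense, some $\theta^*$ makes the mean one-cell entropy at least $\log d-1$ for every pure state. By concavity the same holds for mixed states.

The chain rule then gives $\log d-1\le s_\rho(\theta^*)\le\log d$ for every $\rho$. Consequently $\limsup|F(0)|\le1$, whatever the cell dimension.

Apply this to enlarged cubic cells made of $m$ original cells, with reference basis $\beta_0^{\otimes m}$. Their entropy difference per cell at zero rates is $mF(0)$. Hence $\limsup|F(0)|\le1/m$ for arbitrarily large $m$, and $F(\theta)\to0$ for all $\theta$. ∎

### III. Proof of Theorem 3

Let $\sigma=\tau^{\otimes N}$. Averaging a gate of the first layer sends its input pair to $\tau\otimes\tau$. All gates commute with $\sigma$, so $\mathbb E\Psi=\sigma$ from then on.

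Equip operators on two copies of the system with the inner product

$$\langle X,Y\rangle=\operatorname{tr}\big(X^\dagger\Sigma^{-1/2}Y\Sigma^{-1/2}\big),\qquad\Sigma=\sigma\otimes\sigma,\tag{S5}$$

and write $\|\cdot\|_\Sigma$ for its norm. A *twirl* averages conjugation by $V\otimes V$ over a compact group of number-conserving unitaries $V$. Each twirl is an orthogonal projector for (S5).

Let $\mathbb T$ be the product of the gate twirls in one period. Its adjoint $\mathbb T^*$ has the layers reversed. Call a two-copy state *admissible* if both of its marginals are $\sigma$. Twirls preserve admissibility.

The state $X_1=\mathbb E\Psi^{\otimes2}$ after one period is admissible. For any orthonormal basis $\{z\}$, so is

$$Y=\sum_z\frac{(\sigma^{1/2}|z\rangle\langle z|\sigma^{1/2})^{\otimes2}}{p_\sigma(z)}.$$

Fix $\epsilon>0$. Split the evolution into two halves and apply Lemma 3 to each. For all large $L$ and $t$,

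$$\mathbb E\sum_z\frac{p_\Psi(z)^2}{p_\sigma(z)}=\langle Y,\mathbb T^{t-1}X_1\rangle\le e^{2\epsilon N}.$$

Since $\mathbb Ep_\Psi=p_\sigma$, Jensen's inequality gives, uniformly in the basis,

$$S_\sigma-\mathbb ES_\Psi=\mathbb E\sum_zp_\Psi\log\frac{p_\Psi}{p_\sigma}\le2\epsilon N.\tag{S6}$$

Let $\bar O$ be the cell average of a one-cell observable. The variance of $\operatorname{tr}\Psi\bar O$ over circuits is at most the variance of $\bar O$ in $\sigma$, which is $O(1/n)$. Thus $\bar\Psi\to\tau^{\otimes N_A}$ in probability.

Subadditivity and concavity bound $s_\Psi(\theta)$ above by the mean outcome entropy of $\bar\Psi$, which tends to $s_\sigma(\theta)$ in probability. Equation (S6) gives the matching lower bound in expectation. These quantities are bounded, so $s_\Psi(\theta)-s_\sigma(\theta)\to0$ in probability for each $\theta$.

Every subsequence therefore has a further subsequence on which these convergences hold almost surely, simultaneously for a countable dense set of $\theta$. By (S4), property (E) holds almost surely along it. Since $\sigma$ is a product state, $\mathcal E^{\mathcal B}(\sigma)=\mathrm{Scr}(\tau^{\otimes N_A})$. Theorem 2 completes the proof. ∎

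### IV. Proof of Corollary 2

We use the theorem that every irreducible polynomial over $\mathbb F_2$ is the characteristic polynomial of a tridiagonal matrix whose sub- and superdiagonal entries all equal one [14]. The resulting unitary is of the type used to construct cyclic mutually unbiased bases [15].

Take $\zeta\in\mathbb F_{4^N}$ of multiplicative order $K=2^N+1$. The order of $2$ modulo $K$ is $2N$, so $\zeta$ has degree $2N$. The element $\zeta+\zeta^{-1}$ lies in $\mathbb F_{2^N}$, and $\zeta$ is at most quadratic over it. It therefore has degree $N$.

Realize its minimal polynomial by such a tridiagonal matrix $B$, and set $g_x=\pi B_{xx}/4$. Conjugation by $U$ acts on the labels of Pauli strings $X^vZ^w$ by $(v,w)\mapsto(Bv+w,v)$.

The characteristic polynomial $\det(\lambda^2+\lambda B+1)$ of this map has degree $2N$ and vanishes at $\zeta$. The map is thus conjugate to multiplication by $\zeta$ on $\mathbb F_{4^N}$. Hence, for a Pauli string $P\ne\mathbb I$, the operators $U^sPU^{-s}$ with $0\le s<K$ are mutually orthogonal. They have the same expectation in any eigenstate, so

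$$\mathbb E_\Psi(\operatorname{tr}\Psi P)^2\le2^{-N}\Big\|\frac1K\sum_{s=0}^{K-1}U^sPU^{-s}\Big\|_2^2=\frac1K.$$

Next, we have

$$2^N\,\mathbb E_b\sum_z(|z\rangle\langle z|)^{\otimes2}=\sum_Pc_P\,P\otimes P,$$

where the coefficients factorize. A computational-basis qubit gives weight one to $\mathbb I$ and $Z$, and zero otherwise. A randomized cell gives weight one to $\mathbb I$ and $1/(d+1)$ to every other string. Thus $c_P\ge0$, $c_{\mathbb I}=1$ and $\sum_Pc_P=2^N$.

Here $\sigma=\mathbb I/2^N$, so (6) gives $\Lambda^2\le(2^N-1)/K<1$. One-cell observables satisfy the hypothesis of Theorem 4(b) with $\delta=\min(1,C/K)$. Since $K>M$, the corollary follows. ∎

### V. Proof of Lemmas

**Lemma 1 (Inversion).** *Inequality (4) holds for all ensembles on $\mathbb C^d$ with $d\ge3$.*

*Proof.* We use the standard harmonic decomposition $\bigoplus_{l\ge0}\mathcal V_l$ of functions on projective space [16]. The functions $\operatorname{tr}[O(|\psi\rangle\langle\psi|)^{\otimes k}]$ span the finite-dimensional space $\mathcal V_0\oplus\dots\oplus\mathcal V_k$. The average of $f\in\mathcal V_l$ over states $v$ with $|\langle v|\psi\rangle|^2=x$ is $R_l(x)f(\psi)$, where

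$$R_l(x)=\frac{P_l^{(d-2,0)}(2x-1)}{P_l^{(d-2,0)}(1)},\qquad R_l(0)=(-1)^l\binom{l+d-2}{l}^{-1},$$

and $P_l^{(d-2,0)}$ is a Jacobi polynomial. For Haar-random $v$, the overlap $x$ has density $(d-1)(1-x)^{d-2}$.

The components $l\le1$ are controlled by $\Delta^{(1)}$. For $f\in\mathcal V_l$ with $l\ge2$, put $w(\beta)=\sum_af(v_a)$, which has mean zero. Given one column of a Haar unitary, each other column is uniform in its orthogonal complement. Therefore

$$\int w\,u_\mu\,d\beta=d\,\big[1+(d-1)R_l(0)\big]\,\lambda_l\int f\,d\mu,\tag{S7}$$

where

$$\lambda_l=(d-1)\int_0^1\phi(x)R_l(x)(1-x)^{d-2}\,dx .$$

The bracket is nonzero because $(d-1)|R_l(0)|\le2/d<1$. This is where $d\ge3$ enters, as it does in Gleason's theorem [17].

By Rodrigues' formula and $l$ integrations by parts, $\lambda_l$ is a nonzero multiple of

$$\int_0^1\phi^{(l)}(x)\,x^l(1-x)^{l+d-2}\,dx.$$

The boundary terms vanish at $1$ and are $O(x|\log x|)$ at $0$. Since $\phi^{(l)}(x)=(-1)^{l-1}(l-2)!\,x^{1-l}$ has constant sign, $\lambda_l\ne0$.

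The function $w$ is bounded and has mean zero. Hence (S7) bounds $|\int f\,d(\mu-\mu')|$ by a constant times $\int|u_\mu-u_{\mu'}-c|\,d\beta$, for any $c$. Applying this to a basis of each $\mathcal V_l$ with $2\le l\le k$ proves the lemma. ∎

**Lemma 2 (Small response of a typical cell).** *For any state $\rho$ and real measurable function $f(b,z)$, let $a_i(b)=\max_{\|X\|\le1}\sum_z\dot p_\rho(z)f(b,z)$, with $X$ Hermitian on cell $i$. Then*

$$\frac1M\sum_i\mathbb E_b\,a_i\le CM^{-1/4}\Big(\mathbb E_b\sum_zp_\rho f^2\Big)^{1/2}.$$

*Proof.* We first remove correlations between cells by conditioning on some of them. This is the pinning argument of Refs. [18], in the quantum form of Ref. [19].

Let $m=\lfloor M/2\rfloor$. Draw $s$ uniformly from $\{0,\dots,m-1\}$, and let $J$ be a uniform set of $s$ cells. Let $y$ be the outcomes on $J$, and $\rho_y$ the post-measurement state. For distinct $i,j\notin J$ put

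$$\Gamma_{ij}=\rho_{ij|y}-\rho_{i|y}\otimes\rho_{j|y}.$$

Write $W_i=(b_i,z_i)$. The basis $b_i$ is independent of the collection of all other $W_j$. For any ordering of the cells, the chain rule for mutual information therefore gives

$$\sum_{s=0}^{m-1}I(W_M:W_{s+1}\,|\,W_1,\dots,W_s)=I(W_M:W_1,\dots,W_m)\le\log d.$$

Averaging over orderings, $\mathbb E\,I(W_i:W_j|W_J)\le(\log d)/m$ for a uniform pair outside $J$.

By Pinsker's inequality, this information is at least $\frac12\mathbb E\big(\sum_{z_i,z_j}|\langle z_iz_j|\Gamma_{ij}|z_iz_j\rangle|\big)^2$. The root mean square of the inner sum over $b_i,b_j$ is a norm on Hermitian two-cell operators, because product projectors span that space. It is thus equivalent to the trace norm, with constants depending only on $d$. Consequently,

$$\mathbb E\sum_{i\ne j\notin J}\|\Gamma_{ij}\|_1\le CM^{3/2}.\tag{S8}$$

Now fix $b$ and $J$. Choose maximizers $X_i$ and put $X=\sum_{i\notin J}X_i$. Both $X$ and $\hat f$ commute with the outcome projectors on $J$, so

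$$\sum_{i\notin J}a_i=\sum_yp_\rho(y)\operatorname{tr}(\mathrm i[X,\rho_y]\hat f).$$

In each term we may subtract from $X$ its mean in $\rho_y$. Its variance there is at most $M+\sum_{i\ne j\notin J}\|\Gamma_{ij}\|_1$. Equations (S1) and (S8), with Cauchy–Schwarz, give

$$\mathbb E\sum_{i\notin J}a_i\le CM^{3/4}\Big(\mathbb E_b\sum_zp_\rho f^2\Big)^{1/2}.$$

Each $a_i$ is nonnegative and independent of $J$, and $i\notin J$ with probability at least $1/2$. The lemma follows. ∎

**Lemma 3 (Two-copy bound).** *In the setting of Sec. III, for every $\epsilon>0$ there are $t_0,L_0$ such that $\|\mathbb T^tX\|_\Sigma\le e^{\epsilon N}$ for all admissible $X$, all $t\ge t_0$ and all $L\ge L_0$. The same holds for $\mathbb T^*$.*

*Proof.* Fix a small $\kappa>0$. For large $r$, and then large $L$, place $m$ cubes of side $r$ at mutual distances greater than $4D$, covering all but $\kappa N$ sites. Write $v=r^D$, so that $(1-\kappa)N/v\le m\le N/v$.

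Let $G_a$ be the twirl over all number-conserving unitaries of cube $a$. We use one published fact: nearest-neighbor number-conserving gates have the same two-copy invariants as the full number-conserving group [20].

*Contraction.* Write $\mathbb T=\mathbb T'\prod_a\mathbb T_a$. Here $\mathbb T_a$ consists of the gates in the backward light cone of cube $a$ during one period, and $\mathbb T'$ is a contraction. The cones are disjoint, and each contains every bond of its cube.

A product of orthogonal projectors preserves the norm of a vector only if each factor fixes it. By the quoted fact, any such vector for $\mathbb T_a$ is fixed by $G_a$. Finite dimensionality gives

$$\mathbb T_a^*\mathbb T_a\le1-\gamma(1-G_a)$$

for some $\gamma\in(0,1)$ independent of $L$.

Let $\mathbb P$ project onto the eigenvalues at most $\kappa m$ of $\sum_a(1-G_a)$. The inner product (S5) factorizes over sites, so the preceding inequalities can be tensored. This yields

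$$\|\mathbb TX\|_\Sigma\le\|\mathbb PX\|_\Sigma+\lambda\|X\|_\Sigma,\qquad\lambda=(1-\gamma)^{\kappa m/2}.\tag{S9}$$

*Decoupling.* Let $G_a'$ average conjugation by $V\otimes V'$, where $V,V'$ are independent number-conserving Haar unitaries of the cube. We claim that $4(v+1)^2G_a'-G_a$ is completely positive. By Choi's criterion, this amounts to

$$\mathbb E|\mathsf B(V,V)|^2\le4(v+1)^2\,\mathbb E|\mathsf B(V,V')|^2$$

for every bilinear form $\mathsf B$.

Decompose $V=\bigoplus_{q=0}^vV_q$ into independent Haar blocks. Cauchy–Schwarz over the pairs $(q,q')$ costs a factor $(v+1)^2$. Terms with $q\ne q'$ already involve independent blocks.

For $q=q'$, let the block have dimension $h$. Schur orthogonality gives $\mathbb E|\mathsf B(V_q,V_q)|^2\le4\,\mathbb E|\mathsf B(V_q,V_q')|^2$, because each nonzero symmetric or antisymmetric square has dimension at least $h^2/4$. The random variables $\mathsf B(V_q,V'_{q'})$ are mutually orthogonal, which proves the claim.

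*The projected part.* Expanding the factors $1-G_a$ writes $\mathbb P$ as a signed sum of at most $3^m$ products $G_J=\prod_{a\in J}G_a$, each with $|J|\ge(1-\kappa)m$. At most $2\kappa N$ sites lie outside the cubes of such a $J$.

Any positive bipartite operator obeys $X\le\dim(\text{out})\,X_{\rm in}\otimes\mathbb I$. Hence $X\le c^{\kappa N}X_{\rm in}\otimes\Sigma_{\rm out}$, where $c$ denotes constants depending only on $\nu$. Applying $G_J$ and the decoupling claim gives

$$0\le G_JX\le c^{\kappa N}[4(v+1)^2]^m\sum_{Q,Q'}\pi(Q,Q')\,\sigma_Q\otimes\sigma_{Q'}\otimes\Sigma_{\rm out}.$$

Here $Q$ lists the particle numbers in the cubes of $J$, and $\sigma_Q$ is the normalized projector onto that sector. The function $\pi(Q,Q')$ is the joint distribution of the two lists in $X$.

By admissibility, both marginals of $\pi$ equal the distribution $\pi_0$ of $Q$ in $\sigma$. Thus $\pi(Q,Q')^2\le\pi_0(Q)\pi_0(Q')$. The squared norm of the sum above is therefore

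$$\sum_{Q,Q'}\frac{\pi(Q,Q')^2}{\pi_0(Q)\pi_0(Q')}\le(v+1)^{2m}.$$

The norm is monotone on positive operators, so

$$\|\mathbb PX\|_\Sigma\le c^{\kappa N}\,[12(v+1)^3]^{N/v}\le e^{\epsilon N/2},$$

provided that $\kappa$ is chosen small and then $r$ large.

*Iteration.* Every $\mathbb T^sX$ is admissible, and $\|X\|_\Sigma\le c^N$. Iterating (S9) gives

$$\|\mathbb T^tX\|_\Sigma\le\frac{e^{\epsilon N/2}}{1-\lambda}+\lambda^tc^N .$$

We have $\lambda\le e^{-\alpha N}$ for some $\alpha>0$ independent of $L$. The claim follows for $t\ge(\log c)/\alpha$ and large $L$. Reversing the layers gives the statement for $\mathbb T^*$. ∎
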